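# CROP: Straggler-Resilient Cube-Root Pricing for Regret-Optimal Online Learning with Purchased Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner that buys its data must set prices without seeing the sellers' costs, and a price high enough for an expensive seller is also collected by the cheap ones. For $T$ sellers and budget $B$, Abernethy, Chen, Ho and Waggoner (2015) placed the budget-dependent regret between $T\gamma/\sqrt B$ and $T\sqrt{\gamma/B}$, where $\gamma$ is a difficulty parameter given to their mechanism. We close this gap. The minimax regret is of order $\sqrt T+T\min\{1,\sqrt{\gamma/B},(\gamma^2/B)^{1/3}\}$, so neither earlier bound is tight in general. We also determine the optimal regret, up to universal constants, for every multiset of costs. One mechanism, CROP (Cube-Root Online Pricing), attains it for all multisets at once. It needs no prior and no bound on the costs, allows adversarial arrival order, and never exceeds the budget. CROP takes a rule designed for privacy budgets in federated learning and applies it to counts of observed responses. Finally, we show that not knowing $\gamma$ costs a factor $\Theta(\log^{1/3}(2+\sqrt T/B))$ for $B\ge1$.

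## I. Introduction

Online learning usually assumes that each loss is revealed for free. When the data belong to individuals, the learner has to pay for them. Abernethy, Chen, Ho and Waggoner [1] formalized this setting. Agents arrive one at a time, each with a loss function and a private cost. The learner posts prices under a budget and sees only what it buys, but its regret is measured on all $T$ agents.

For costs in $[0,1]$, the bounds in [1] depend on the average $\gamma$ of $\|\nabla f_t(h_t)\|_*\sqrt{c_t}$. If the learner need only reimburse the true cost, the optimal regret is of order $\sqrt T+T\gamma/\sqrt B$. In the main model it pays the posted price, and the upper bound becomes $\sqrt T+T\sqrt{\gamma/B}$. To our knowledge, the gap between these rates has remained open.

The first difficulty comes from *cost stragglers*, the few agents who are much more expensive than the rest. Reaching them means overpaying everyone else. Ignoring them biases the learner, because costs and data can be arbitrarily correlated.

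**Question 1:** *What is the optimal regret when the posted price must be paid?*

The second difficulty is that good prices depend on costs that the learner mostly cannot see. A rejection gives only a lower bound on one cost, and under adversarial order the past does not predict the future.

**Question 2:** *Can a mechanism with no knowledge of the costs compete with one that knows their multiset?*

Our starting point is the JSAM mechanism of Xu, Zhang and Huang [2] for private federated learning. JSAM excludes the clients above a cost threshold and accepts the resulting bias. It divides the money among the other clients by a rule that minimizes a sum of inverse squares. We observe that the *realized* regret bound of an importance-weighted learner has the same form, with coefficients that the learner can observe.

### A. Contributions

- *Optimal regret for every cost profile:* Let $n_j$ count the agents whose cost is about $2^jB/T$. The optimal regret is of order $\sum_j\min\{n_j,\sqrt{\kappa2^jn_j}\}$, where $\kappa=1$ for the Euclidean ball and $\kappa\asymp\log K$ for $K$ experts. The lower bound covers all adaptive, data-dependent price menus (Theorem 2).
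- *Prior-free mechanism:* CROP attains this regret for all profiles and arrival orders, under a hard budget (Theorem 1).
- *Closing the gap:* We find the minimax regret in the parameters of [1], including a new cube-root regime (Theorem 3). We also improve the dependence on the mean cost $\mu$ from $\mu^{1/4}$ to the optimal $\sqrt{\mu\log(1/\mu)}$ (Corollary 1).
- *Value of prior knowledge:* We determine the factor lost when $\gamma$ is unknown (Theorem 4).

### B. Related Work

Three lines of work are relevant. Table I lists the closest results.

**Table I. Mechanisms for buying data that are correlated with costs.**

| Work | Task | Arrivals | Prior knowledge | Guarantee |
|---|---|---|---|---|
| [3], [4] | Estimation | i.i.d. | Cost distribution | (Near-)optimal unbiased linear estimate |
| [5] | Estimation | Random order | Cost bound | Constant factor |
| [1] | Regret | Adversarial | Cost bound, $\gamma$ | Gap of up to $\gamma^{-1/2}$ |
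| **CROP** | Regret | Adversarial | None | Constant factor for every profile |

*1) Purchasing data.* Roth and Schoenebeck [3] and Chen et al. [4] optimize surveys for a known cost distribution. Chen and Zheng [5] remove the prior, and they also discard expensive data to shorten confidence intervals. Their mechanism relies on random order and on cost reports from all agents. Neither is available in [1], from which we take the model and the use of random prices with importance weights.

*2) Online learning with sampled feedback.* When all costs are equal, the problem is essentially label-efficient prediction [6]. Borsos, Krause and Levy [7] learn a variance-minimizing sampling distribution from bandit feedback, using square roots of importance-weighted sums and uniform exploration over a fixed set. These works do not involve private prices or the choice of whom to exclude.

*3) Allocating privacy budgets.* Threshold exclusion and the cube-root allocation are Theorems 3 and 4 of [2]. Cube-root budgeting also appears in earlier work on private spatial decompositions [8]. Both works solve the allocation once, with known coefficients. Our analysis concerns the feedback loop in which the allocation generates its own coefficients.

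## II. Preliminary

We recall online convex optimization in Section II-A and the allocation rule in Section II-B.

### A. Online Convex Optimization

Let $\mathcal H$ be a compact convex subset of the unit ball of a finite-dimensional normed space. A *loss* is a convex function $f$ on $\mathcal H$ with subgradients $\nabla f(h)$ of dual norm at most $1$. In particular, $|f(h)-f(u)|\le2$. Our upper bounds use the first assumption below, and our lower bounds use the second.

**Assumption 1.** There are an integer $\kappa\ge1$ and a continuous, $1$-strongly convex function $\Psi:\mathcal H\to[0,\kappa]$.

**Assumption 2.** There are linear functionals $\phi_1,\dots,\phi_d$ of dual norm at most $1$ such that, for each $\theta\in\{\pm1\}^d$, some $h_\theta\in\mathcal H$ has $\phi_a(h_\theta)=\theta_a$ for all $a$.

Both assumptions hold, with $\kappa\le2d$, in the following standard cases:

- the Euclidean unit ball, with $\kappa=d=1$;
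- the simplex of $K\ge2$ experts in the $\ell_1$ norm, with $\kappa=\lceil\ln K\rceil$ and $d=\lfloor\log_2K\rfloor$;
- the cube $[-1,1]^d$ in the $\ell_\infty$ norm, with $\kappa=d$.

Given vectors $\hat g_1,\hat g_2,\dots$, let $\alpha_t=(1+\sum_{s<t}\|\hat g_s\|_*^2)^{1/2}$. All our mechanisms play

$$h_t=\arg\min_{h\in\mathcal H}\ \sum_{s<t}\langle\hat g_s,h\rangle+\frac{\alpha_t}{\sqrt\kappa}\Psi(h).\tag{1}$$

**Lemma 1 (Adaptive regret).** For every sequence $(\hat g_t)$ and every $u\in\mathcal H$,

$$\sum_{t=1}^T\langle\hat g_t,h_t-u\rangle\le4\sqrt{\kappa\Big(1+\sum_{t=1}^T\|\hat g_t\|_*^2\Big)}.$$

Bounds of this kind are known [9], [10]. Appendix A gives a proof with this constant.

### B. Cube-Root Allocation

**Lemma 2 (Allocation rule [2, Theorem 4]).** Let $p_j,v_j,\beta>0$ and $S=\sum_j(v_jp_j)^{2/3}$. Over positive $q$ with $\sum_jv_jq_j=\beta$, the minimum of $\sum_jp_j^2/q_j^2$ is $S^3/\beta^2$. It is attained at $q_j=\beta(v_jp_j)^{2/3}/(v_jS)$.

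This is Hölder's inequality applied to $S=\sum_j(p_j/q_j)^{2/3}(v_jq_j)^{2/3}$.

## III. System Model

We use the model of [1, Section 4.1], extended to unbounded costs.

### A. Agent Payoff

An *input* is a sequence $(c_t,f_t)_{t=1}^T$ of costs $c_t\ge0$ and losses $f_t$, fixed in advance, with $T\ge2$. In round $t$, the learner chooses $h_t\in\mathcal H$ and a menu $\pi_t$ that assigns a price to every possible loss. A negative price means no offer.

Selling gives the agent utility $\pi_t(f_t)-c_t$, and she accepts exactly when this is nonnegative. The learner then pays $\pi_t(f_t)$ and observes $(c_t,f_t)$. Otherwise it observes only the rejection. An agent gains nothing by misreporting her cost after acceptance, because her payment is already fixed.

### B. Learner Payoff

The learner knows $T$ and the budget $B>0$. It seeks to minimize

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^Tf_t(h_t)-\min_{u\in\mathcal H}\sum_{t=1}^Tf_t(u).$$

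A mechanism is *feasible* on an input if its expected total payment is at most $B$. Our lower bounds assume only feasibility. CROP pays at most $B$ on every run.

## IV. Joint Exclusion and Pricing Mechanism Design

We define the benchmark in Section IV-A and derive an observable surrogate in Section IV-B.

### A. Problem Formulation

Let $b=B/T$. The *level* of agent $t$ is $\ell_t=\min\{j\ge0:c_t\le2^jb\}$, and $n_j$ is the number of agents of level $j$. Define

$$\Phi_\kappa=\sum_{j\ge0}\min\Big\{n_j,\ \sqrt{\kappa\,2^jn_j}\Big\}.\tag{2}$$

The function $z\mapsto\min\{z,\sqrt{\kappa z}\}$ is subadditive, so

$$\Phi_\kappa\ge\min\{T,\sqrt{\kappa T}\}.\tag{3}$$

> **Problem 1 (Known cost profile).** Given a multiset of $T$ costs, consider the mechanisms that are feasible on all inputs with these costs. Minimize the worst-case regret over all arrival orders and losses.

We will show that the value of Problem 1 is of order $\Phi_\kappa$, and that it can be attained without knowing the multiset.

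### B. Reformulating the Design Problem

This subsection motivates the mechanism. The proofs do not rely on it.

Suppose that we exclude the levels above a cap $J$ and offer the price $2^jb$ with probability $q_j$, for $j\le J$. An agent of level $j$ who is bought at price $2^jb$ gets importance weight $1/q_j$. If this happens $m_j$ times, Lemma 1 leads to a regret bound of order

$$\sum_{j>J}n_j+\sqrt{\kappa\sum_{j\le J}m_j/q_j^2}.$$

As in [2], this is an exclusion bias plus the square root of a sum of inverse squares, and the spending constraint is linear in $q$. Purchase probabilities take the place of privacy budgets.

> **Problem 2 (Pricing for the observed counts).** Given $J$ and $m_0,\dots,m_J$, minimize $\sum_{j\le J}m_j/q_j^2$ subject to $\sum_{j\le J}2^jq_j=1/2$.

Problem 2 ignores the fact that the counts depend on $q$. However, its solution has $q_j^3\propto m_j/2^j$. Substituting $m_j\approx n_jq_j$ gives $q_j\propto\sqrt{n_j/2^j}$, which is the classical optimal allocation for stratified sampling with *known* $n_j$. This suggests solving Problem 2 again after every observation.

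## V. Solving the Design Problem

### A. The CROP Mechanism

By Lemma 2 with $p_j^2=m_j$ and $v_j=2^j$, the solution of Problem 2 is

$$x_j=(4^jm_j)^{1/3},\qquad S=\sum_{j\le J}x_j,\qquad q_j=\frac{x_j}{2^{j+1}S}.\tag{4}$$

> **Algorithm 1: CROP**
>
> Start with $J=0$ and $m_0=\kappa$. In round $t=1,\dots,T$:
>
> 1. Play $h_t$ from (1), and compute $q$ from (4).
> 2. Draw $I=j$ with probability $q_j$. With the remaining probability, make no offer, set $\hat g_t=0$ and end the round.
> 3. If offering $2^Ib$ would bring the sum of all offers above $B$, *halt*: make no more offers and keep playing $h_t$. Otherwise offer $2^Ib$ for every loss.
> 4. Call the round a *hit* if $I=\min\{\ell_t,J\}$. On an accepted hit, set $\hat g_t=\nabla f_t(h_t)/q_I$. Otherwise set $\hat g_t=0$.
> 5. On a hit, increase $m_I$ by one. If now $m_J=2\kappa$, increase $J$ by one and set the new count $m_J$ to $\kappa$.

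Hits are observable. A hit is either an acceptance with $\ell_t=I$ or a rejection of the highest current price.

### B. Characterization of the Optimal Regret

**Theorem 1.** Under Assumption 1, CROP always pays at most $B$, and on every input

$$\mathrm{Reg}\le1600\,\Phi_\kappa.$$

**Theorem 2.** Under Assumption 2, the value of Problem 1 is at least $\Phi_d/1920$ for every multiset of costs. Linear losses suffice.

The proofs are in Appendices B and C. We have not optimized the constants. The theorems have the following implications.

- When $\kappa\le2d$, we have $\Phi_\kappa\le\sqrt2\,\Phi_d$. On the ball, the simplex and the cube, CROP is therefore optimal up to a universal constant for every cost profile.
- Each level contributes the smaller of two quantities. Ignoring level $j$ costs $n_j$, while spending the whole budget on its price costs about $\sqrt{\kappa2^jn_j}$.
- If the pairs $(c_t,f_t)$ are i.i.d., online-to-batch conversion [1, Lemma 3.2] shows that the average of the $h_t$ has expected excess risk at most $1600\,\mathbb E\Phi_\kappa/T$.

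Theorem 1 rests on two propositions. In both, $S$ is the final value of (4) in the *uninterrupted run*, which omits the halting rule.

**Proposition 1.** The regret of CROP is at most $39\sqrt\kappa\,\mathbb ES^{3/2}$.

**Proposition 2.** For every arrival order, $\sqrt\kappa\,\mathbb ES^{3/2}\le19\kappa+22\Phi_\kappa$.

Proposition 2 is the main step. We charge the growth of $S^{3/2}$ to the level of the agent who causes it. In the expected growth of a squared charge, the normalizer $S$ cancels. Each level can then be bounded separately, regardless of the order of arrivals.

## VI. Comparison with Earlier Bounds

In this section $\mathcal H$ is the Euclidean unit ball, and costs lie in $[0,1]$ as in [1].

### A. Baselines

For a given mechanism and input, let

$$\Delta_t=\|\nabla f_t(h_t)\|_*,\qquad \Gamma=\frac1T\,\mathbb E\sum_t\Delta_t\sqrt{c_t},\qquad\bar\Gamma=\frac1T\,\mathbb E\sum_t\Delta_t.$$

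These are $\gamma_{T,\mathcal A}$ and $\gamma^{\max}_{T,\mathcal A}$ in [1]. For linear losses they do not depend on the mechanism.

Given estimates $\gamma$ and $\bar\gamma$ of these quantities, [1, Theorem 4.2] obtains regret $O(\sqrt T+T\sqrt{\gamma\bar\gamma/B})$. The lower bound in [1, Theorem 4.1], which comes from the at-cost model, is $\Omega(\sqrt T+T\gamma/\sqrt B)$.

### B. The Minimax Regret

Define

$$\rho(\gamma,\bar\gamma)=\sqrt{\bar\gamma T}+T\min\left\{\bar\gamma,\ \Big(\frac{\gamma\bar\gamma}{B}\Big)^{1/2},\ \Big(\frac{\gamma^2\bar\gamma}{B}\Big)^{1/3}\right\}.\tag{5}$$

**Theorem 3.** Let $0<\gamma\le\bar\gamma\le1$ and $\bar\gamma T\ge2$.

(a) There is a mechanism, tuned with $\gamma$ and $\bar\gamma$, that is feasible and has regret $O(\rho(\gamma,\bar\gamma))$ on every input with $\Gamma\le\gamma$ and $\bar\Gamma\le\bar\gamma$.

(b) Every mechanism that is feasible on all such inputs with linear losses has regret $\Omega(\rho(\gamma,\bar\gamma))$ on one of them.

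The proof is in Appendix D. Taking $\bar\gamma=1$ answers Question 1 in its original form.

**Observation 1.** The term $T\sqrt{\gamma/B}$ of [1] is optimal when $\gamma B\ge1$. When $\gamma B\ll1$, excluding stragglers does better. For example, let $\gamma=B^{-2}$ and $T\ge B^5$, with $B$ large. The earlier bounds are $TB^{-5/2}$ and $TB^{-3/2}$, and the true rate is $TB^{-5/3}$.

### C. Impact of the Mean Cost

For mean cost $\mu$, the bound stated in [1] replaces $\gamma$ by $\sqrt\mu$. This gives $\sqrt T+T\mu^{1/4}/\sqrt B$.

**Corollary 1.** If the mean cost is at most $\mu\in(0,1/8]$, then CROP has regret

$$O\Big(\sqrt T+T\sqrt{\mu\ln(1/\mu)/B}\Big).$$

For $B\ge1$ and $T\ge1/\mu$, this is optimal even among mechanisms that know $\mu$.

The proof is in Appendix E.

### D. Impact of Prior Knowledge

**Theorem 4.** Let $B\ge1$ and $\Lambda=1+\max\{0,\ln(\sqrt T/B)\}$. Consider the factors $C$ for which a single mechanism is feasible and satisfies $\mathrm{Reg}\le C\rho(\Gamma,1)$ on every input. Their infimum is $\Theta(\Lambda^{1/3})$.

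The proof is in Appendix F.

**Observation 2.** Theorems 1 and 4 together answer Question 2. Adapting to unknown costs loses only a constant factor. Adapting to an unknown correlation between costs and gradient norms can lose more, because a rejection does not reveal whether the missed data mattered.

## VII. Conclusion

We determined the optimal regret of online learning with purchased data, both for every cost profile and in the parameters of [1]. For cost profiles, the optimum is attained without prior knowledge by applying the allocation rule of [2] to observed counts. The results concern oblivious adversaries and Lipschitz convex losses, and they hold up to constants. Sharp constants and faster rates for strongly convex losses remain open.

## Appendix

### A. Proof of Lemma 1

Let $F_t$ be the objective in (1), and let $\lambda_t=\alpha_t/\sqrt\kappa$. We have $F_1\ge0$ and $F_{T+1}(h_{T+1})\le F_{T+1}(u)$, so telescoping gives

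$$\sum_t\langle\hat g_t,h_t-u\rangle\le\kappa\lambda_{T+1}+\sum_t\big[F_t(h_t)-F_{t+1}(h_{t+1})+\langle\hat g_t,h_t\rangle\big].$$

The function $F_t$ is $\lambda_t$-strongly convex with minimizer $h_t$, and $F_{t+1}\ge F_t+\langle\hat g_t,\cdot\rangle$. Writing $g=\|\hat g_t\|_*$, the $t$-th bracket is therefore at most

$$\langle\hat g_t,h_t-h_{t+1}\rangle-\frac{\lambda_t}2\|h_t-h_{t+1}\|^2\le\min\Big\{\frac{g^2}{2\lambda_t},2g\Big\}\le\frac{3\sqrt\kappa\,g^2}{2\alpha_t+g}\le3\sqrt\kappa(\alpha_{t+1}-\alpha_t).$$

The last step uses $\alpha_{t+1}^2-\alpha_t^2=g^2$ and $\alpha_{t+1}\le\alpha_t+g$. The total is at most $4\sqrt\kappa\,\alpha_{T+1}$. ∎

### B. Proof of Theorem 1

Consider the uninterrupted run. A subscript $t$ denotes a value at the start of round $t$, and $\mathbb E_t$ is expectation given the earlier rounds. Write $S=S_{T+1}$ and $J=J_{T+1}$, and put

$$k_t=\min\{\ell_t,J_t\},\qquad e_j=(4^j\kappa)^{1/3}.$$

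Thus $e_j$ is the initial value of $x_j$. The sequence $S_t$ is nondecreasing, and $S\ge e_J\ge1$. Round $t$ is a hit with conditional probability $q_{t,k_t}$.

#### 1) Proof of Proposition 1

Let $W_t=\mathbf 1\{\text{hit}\}/q_{t,k_t}$, so that $\mathbb E_tW_t=1$ and $\|\hat g_t\|_*\le W_t$. If $\ell_t\le J_t$, then $\mathbb E_t\hat g_t=\nabla f_t(h_t)$. If $\ell_t>J_t$, then $\hat g_t=0$, and the round adds at most $2=2\mathbb E_tW_t$ to the regret. By convexity and Lemma 1, the regret of the uninterrupted run is at most

$$4\sqrt\kappa\,\mathbb E\Big(1+\sum_tW_t^2\Big)^{1/2}+2\,\mathbb E\sum_tW_t\mathbf 1\{\ell_t>J_t\}.\tag{6}$$

By (4), a hit at index $j$ with current count $m$ has $W_t=2S_t(2^j/m)^{1/3}$.

*Sampling error.* Since $\sum_{m=1}^Mm^{-2/3}\le3M^{1/3}$,

$$\sum_tW_t^2\le4S^2\sum_{j\le J}4^{j/3}\cdot3\,m_{T+1,j}^{1/3}=12S^3.$$

The first term of (6) is therefore at most $4\sqrt{13\kappa}\,\mathbb ES^{3/2}\le15\sqrt\kappa\,\mathbb ES^{3/2}$.

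*Exclusion error.* At most $\kappa$ hits occur at index $j$ while $j$ is the cap, and each has $m\ge\kappa$. Hence

$$\sum_tW_t\mathbf 1\{\ell_t>J_t\}\le2S\kappa^{2/3}\sum_{j\le J}2^{j/3}\le10S\kappa^{2/3}2^{J/3}=10S\sqrt{\kappa e_J}\le10\sqrt\kappa\,S^{3/2}.$$

The second term of (6) is therefore at most $20\sqrt\kappa\,\mathbb ES^{3/2}$.

*Halting.* Let $P_tb$ be the offer in round $t$, with $P_t=0$ if there is none. Then $\mathbb E_tP_t=1/2$ and $\mathbb E_tP_t^2\le2^{J_t}/2$. Chebyshev's inequality for the martingale $\sum_t(P_t-1/2)$ gives

$$\Pr\Big[\sum_tP_t>T\Big]\le\frac{2\,\mathbb E2^J}{T}.$$

Outside this event, CROP coincides with the uninterrupted run. On it, their total losses differ by at most $2T$. Halting thus adds at most $4\,\mathbb E2^J\le4\sqrt\kappa\,\mathbb ES^{3/2}$, since $2^J\le e_J^{3/2}$.

The three contributions sum to $39\sqrt\kappa\,\mathbb ES^{3/2}$. ∎

#### 2) Proof of Proposition 2

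*Step 1: A potential that does not jump when the cap rises.* Let

$$U_t=e_0+\sum_{j\le J_t}(x_{t,j}-e_j).$$

Every $j<J_t$ has $m_{t,j}\ge2\kappa$, so $x_{t,j}-e_j\ge(2^{1/3}-1)e_j$. Therefore

$$0\le S_t-U_t=4^{1/3}\sum_{j<J_t}e_j\le\frac{4^{1/3}}{2^{1/3}-1}\,U_t.$$

This gives $S_t\le7.11\,U_t$, and hence $S_t^{3/2}\le19\,U_t^{3/2}$.

Let $D_t=U_{t+1}-U_t$, which is zero unless round $t$ is a hit. On a hit, write $k=k_t$ and $x=x_{t,k}$. Then

$$D_t=(x^3+4^k)^{1/3}-x\le\frac{4^k}{3x^2}\le\frac x3.\tag{7}$$

It follows that $U_{t+1}\le4S_t/3$, so $U_{t+1}^{3/2}-U_t^{3/2}\le\sqrt{3S_t}\,D_t$. Define the *charge* of level $\ell$ by

$$Z_t^\ell=\sum_{s<t:\ \ell_s=\ell}\sqrt{S_s}\,D_s.$$

Since $U_1^{3/2}=\sqrt\kappa$, we obtain

$$S^{3/2}\le19\Big(\sqrt\kappa+\sqrt3\sum_\ell Z_{T+1}^\ell\Big).\tag{8}$$

*Step 2: A pathwise bound on each charge.* Fix a round $t$ with $\ell_t=\ell$, and again write $k=k_t$ and $x=x_{t,k}$. Earlier agents of level $\ell$ can have caused hits only at indices at most $k$. They can have caused hits at an index $j<k$ only while $j$ was the cap. During that period, $x_j$ grew from $e_j$ to $2^{1/3}e_j$. Consequently

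$$\sum_{s<t:\ \ell_s=\ell}D_s\le(2^{1/3}-1)\sum_{j<k}e_j+(x-e_k)\le x,$$

where we used $\sum_{j<k}e_j\le e_k/(4^{1/3}-1)$. As $S_s\le S_t$, this yields

$$Z_t^\ell\le x\sqrt{S_t}.\tag{9}$$

*Step 3: Two drift bounds.* The hit probability in this round is $x/(2^{k+1}S_t)$. Using (7), $S_t\ge x$ and $x^{3/2}\ge2^k\sqrt\kappa$,

$$\mathbb E_t\big[Z_{t+1}^\ell-Z_t^\ell\big]\le\frac{x}{2^{k+1}S_t}\cdot\sqrt{S_t}\cdot\frac{4^k}{3x^2}\le\frac{2^k}{6x^{3/2}}\le\frac1{6\sqrt\kappa}.$$

On a hit, (9) shows that the squared charge grows by at most $S_t(2x+D_t)D_t$. Using both bounds in (7),

$$\mathbb E_t\big[(Z_{t+1}^\ell)^2-(Z_t^\ell)^2\big]\le\frac{x}{2^{k+1}S_t}\cdot S_t\cdot\frac{7x}3\cdot\frac{4^k}{3x^2}=\frac7{18}\,2^k\le\frac7{18}\,2^\ell.$$

The charge of level $\ell$ changes only in the $n_\ell$ rounds of that level. Summing the two bounds over these rounds and applying Jensen's inequality to the second gives

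$$\sqrt\kappa\,\mathbb EZ_{T+1}^\ell\le\frac23\min\Big\{n_\ell,\sqrt{\kappa2^\ell n_\ell}\Big\}.$$

Substituting in (8) proves the proposition, because $19\sqrt3\cdot\frac23<22$. ∎

#### 3) Completing the proof

The halting rule enforces the budget. If $T<\kappa$, then $\Phi_\kappa=T$, and the regret is at most $2T$. Otherwise (3) gives $\Phi_\kappa\ge\kappa$, and the two propositions give $\mathrm{Reg}\le39\cdot41\,\Phi_\kappa<1600\,\Phi_\kappa$. ∎

### C. Proof of Theorem 2

We use Assouad's method [11]. The signal is placed on the most expensive quarter of the agents, so any offer that could reveal it is likely to be collected by an uninformative agent.

*Step 1: The expensive quarter carries the benchmark.* List the costs as $c^{(1)}\ge\dots\ge c^{(T)}$, and let $N=\lceil T/4\rceil$. Let $n_j'$ count the agents $i\le N$ of level $j$, and put

$$\Phi'=\sum_j\min\Big\{n_j',\sqrt{d2^jn_j'}\Big\}.$$

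Let $j_*$ be the level of $c^{(N)}$. By subadditivity, $\Phi'\ge\min\{N,\sqrt{d2^{j_*}N}\}$. The terms of $\Phi_d$ with $j>j_*$ all appear in $\Phi'$. By Cauchy–Schwarz, the other terms sum to at most $\min\{T,\sqrt{d2^{j_*+1}T}\}\le4\Phi'$. Hence $\Phi_d\le5\Phi'$.

*Step 2: The input distribution.* Let $\eta=1/48$. For an agent $i\le N$ of level $j$, set

$$\delta_i=\eta\min\Big\{1,\sqrt{d2^j/n_j'}\Big\}.$$

Set $\delta_i=0$ for $i>N$. Then $\Sigma:=\sum_i\delta_i=\eta\Phi'$.

The sum of $\delta_i^2$ over level $j$ is at most $\eta^2d2^j$. If a level $j\ge1$ contains a cost at most $p$, then $2^j<2p/b$. Thus, for every real $p$,

$$\sum_{i:\ c^{(i)}\le p}\delta_i^2\le\eta^2d\Big(1+\frac{4p}b\mathbf 1\{p\ge c^{(N)}\}\Big).\tag{10}$$

Fix $\theta\in\{\pm1\}^d$, and let the agents arrive in a uniformly random order $\sigma$. For each $t\le N$, independently draw a uniform $a_t\in\{1,\dots,d\}$ and then a sign $y_t$ with mean $\theta_{a_t}\delta_{\sigma(t)}$. Set $f_t=-y_t\phi_{a_t}$. For $t>N$, set $f_t=0$.

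Consider a round $t\le N$, conditionally on the past and on $a_t$. Each particular agent arrives with probability at most $1/(T-N+1)\le4/(3T)$. Also $\sigma(t)\le N$ has probability at most $N/(T-N+1)\le1/2$, since $3N\le T+1$ for all $T\ge2$.

*Step 3: The budget limits the prices.* Let $p_t=\max_{y=\pm1}\pi_t(-y\phi_{a_t})$. With conditional probability at least $1/4$, we have $\sigma(t)>N$ and $y_t$ attains this maximum. If $p_t\ge c^{(N)}$, that agent accepts and is paid $p_t$. Feasibility therefore implies, for every $\theta$,

$$\mathbb E_\theta\sum_{t\le N}p_t\mathbf 1\{p_t\ge c^{(N)}\}\le4B.\tag{11}$$

*Step 4: The prices limit the information.* Form a transcript containing the mechanism's coins and, for each $t\le N$, the pair $(\sigma(t),a_t)$. Include $y_t$ exactly when $p_t\ge c^{(\sigma(t))}$. In the other rounds the agent rejects for both signs. The transcript thus determines everything that the mechanism sees in the first $N$ rounds.

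Let $P_\theta$ be the law of the transcript, and let $\theta^a$ be $\theta$ with coordinate $a$ flipped. For $0\le\delta\le1/2$, signs with means $\delta$ and $-\delta$ have divergence $\delta\ln\frac{1+\delta}{1-\delta}\le3\delta^2$. The chain rule, the bound $4/(3T)$ on arrival probabilities, (10) and (11) give

$$\sum_a\mathrm{KL}(P_\theta\|P_{\theta^a})\le3\,\mathbb E_\theta\sum_{t\le N}\delta_{\sigma(t)}^2\mathbf 1\{c^{(\sigma(t))}\le p_t\}\le\frac{4\eta^2d}T\Big(N+\frac{16B}b\Big)\le68\eta^2d.$$

By the inequalities of Pinsker and Jensen,

$$\frac1d\sum_a\mathrm{TV}(P_\theta,P_{\theta^a})\le\sqrt{34}\,\eta\le\frac18.$$

*Step 5: The regret.* Let $G_a=\sum_{t\le N}\delta_{\sigma(t)}\phi_a(h_t)$. This is a function of the transcript, and $|G_a|\le\Sigma$. The expected regret against $h_\theta$ equals

$$\frac NT\Sigma-\frac1d\sum_a\theta_a\mathbb E_\theta G_a.$$

Average over $\theta$, pairing $\theta$ with $\theta^a$ in the $a$-th term. Since $|\mathbb E_\theta G_a-\mathbb E_{\theta^a}G_a|\le2\Sigma\,\mathrm{TV}(P_\theta,P_{\theta^a})$, the subtracted term averages to at most $\Sigma/8$. Some input therefore has regret at least

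$$\frac\Sigma4-\frac\Sigma8=\frac{\eta\Phi'}8\ge\frac{\Phi_d}{1920}.\qquad∎$$

### D. Proof of Theorem 3

The next lemma is also used in Appendix F. Let $Q_t$ be the conditional probability, given the past, that agent $t$ accepts. After an acceptance, the learner can compute $Q_t$ from $(c_t,f_t)$. Suppose that it runs (1) with $\hat g_t=\nabla f_t(h_t)/Q_t$ on acceptance and $\hat g_t=0$ otherwise.

**Lemma 3.** Let $s\in(0,1]$, and suppose that $Q_t>0$ whenever $c_t\le s^2$ and $\Delta_t>0$. Then, with $0/0=0$,

$$\mathrm{Reg}\le4\Big(1+\mathbb E\sum_{t:\ c_t\le s^2}\frac{\Delta_t^2}{Q_t}\Big)^{1/2}+\frac{4T\Gamma}s\mathbf 1\{s<1\}.$$

*Proof.* A round with $Q_t=0$ adds at most $2\Delta_t$ to the regret. In every other round $\hat g_t$ is unbiased, with $\mathbb E_t\|\hat g_t\|_*=\Delta_t$ and $\mathbb E_t\|\hat g_t\|_*^2=\Delta_t^2/Q_t$. Apply Lemma 1 with $\kappa=1$, together with

$$\Big(1+\sum_t\|\hat g_t\|_*^2\Big)^{1/2}\le\Big(1+\sum_{c_t\le s^2}\|\hat g_t\|_*^2\Big)^{1/2}+\sum_{c_t>s^2}\|\hat g_t\|_*.$$

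Jensen's inequality handles the first term. Each round with $c_t>s^2$ contributes at most $4\,\mathbb E\Delta_t\le4\,\mathbb E\Delta_t\sqrt{c_t}/s$, and there are no such rounds when $s=1$. ∎

#### 1) Upper bound

We use the price distribution of [1], capped at $s^2$, where $s=\min\{1,(\gamma B/\bar\gamma)^{1/3}\}$. Draw $\xi_t$ uniformly from $(0,1]$ and post

$$\pi_t(f)=\min\left\{s^2,\ \Big(\frac{b\,\|\nabla f(h_t)\|_*}{2\bar\gamma s\,\xi_t}\Big)^2\right\}.$$

For $0<c\le s^2$, the price $\pi_t(f_t)$ is at least $c$ with conditional probability $\min\{1,b\Delta_t/(2\bar\gamma s\sqrt c)\}$. Integrating over $c$, its conditional mean is at most $b\Delta_t/\bar\gamma$. The expected total payment is thus at most $B\bar\Gamma/\bar\gamma\le B$.

For $c_t\le s^2$, we have $\Delta_t^2/Q_t\le\Delta_t+2\bar\gamma s\Delta_t\sqrt{c_t}/b$. Lemma 3 gives

$$\mathrm{Reg}\le4\sqrt{1+\bar\gamma T+2s\gamma\bar\gamma T^2/B}+\frac{4T\gamma}s\mathbf 1\{s<1\}.$$

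If $\gamma B\ge\bar\gamma$, this is $O(\sqrt{\bar\gamma T}+T(\gamma\bar\gamma/B)^{1/2})$. Otherwise it is $O(\sqrt{\bar\gamma T}+T(\gamma^2\bar\gamma/B)^{1/3})$. In each case, the root obtained is the smaller of the two roots in (5). Convexity also gives $\mathrm{Reg}\le2T\bar\Gamma\le2T\bar\gamma$. This proves (a).

#### 2) Lower bound

Let $r$ be the minimum in (5), and set

$$\nu=\max\{\gamma,r\}\le\bar\gamma,\qquad\tau=(\gamma/\nu)^2\le1,\qquad T'=\lfloor\bar\gamma T\rfloor,\qquad n=\lfloor\nu T\rfloor.$$

Apply Theorem 2 to the first $T'$ rounds, with $n$ agents of cost $\tau$ and $T'-n$ agents of cost $0$. Give all later agents zero cost and zero loss. Every such input has $\Gamma\le n\sqrt\tau/T\le\gamma$ and $\bar\Gamma\le\bar\gamma$.

For this profile and horizon $T'$, (2) and (3) give

$$\Phi_1\ge\sqrt{T'}\ge\sqrt{\bar\gamma T/2}\qquad\text{and}\qquad\Phi_1\ge\min\Big\{n,\sqrt{\tau nT'/B}\Big\}.$$

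If $\nu T<1$, then $rT<1$ and the first bound suffices. Otherwise $n\ge\nu T/2\ge rT/2$, and

$$\frac{\tau nT'}B\ge\frac{T^2}4\cdot\frac{\gamma^2\bar\gamma}{\nu B}\ge\frac{T^2r^2}4.$$

The last step uses $r^2\le\gamma\bar\gamma/B$ when $\nu=\gamma$, and $r^3\le\gamma^2\bar\gamma/B$ when $\nu=r$. Hence $\Phi_1\ge rT/2$, which proves (b). ∎

### E. Proof of Corollary 1

*Upper bound.* Level $0$ contributes at most $\sqrt T$ to $\Phi_1$. By Cauchy–Schwarz, the levels with $2^jb\le\mu$ contribute at most $\sqrt{2\mu T/b}$. Every other nonempty level has $j\ge1$ and $\mu<2^jb<2$, so there are at most $\log_2(4/\mu)$ of them. Since $\sum_{j\ge1}2^jn_j\le2\mu T/b$, they contribute at most $\sqrt{2\mu T\log_2(4/\mu)/b}$. Now substitute $b=B/T$ and apply Theorem 1.

*Lower bound.* Let $L=\lfloor\frac13\log_2(1/\mu)\rfloor\ge1$. Then $L4^L\le8^L\le1/\mu\le\min\{T,B/\mu\}$. For $i=1,\dots,L$, take $N_i=\lfloor T/(L2^i)\rfloor\ge T/(L2^{i+1})$ agents of cost $2^i\mu\le1$. Give the remaining agents cost $0$. The mean cost is at most $\mu$, and

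$$w_i:=\min\Big\{N_i,\sqrt{2^i\mu N_i/b}\Big\}\ge\frac T2\sqrt{\frac\mu{LB}}.$$

The groups with cost above $b$ occupy distinct levels, so their $w_i$ sum to at most $\Phi_1$. By Cauchy–Schwarz and (3), the other $w_i$ sum to at most $\sqrt{2T}\le\sqrt2\,\Phi_1$. Thus $\Phi_1=\Omega(\sqrt T+T\sqrt{\mu L/B})$, and Theorem 2 applies. ∎

### F. Proof of Theorem 4

Let $s_0=e^{1-\Lambda}=\min\{1,B/\sqrt T\}$.

#### 1) Upper bound

In each round, post an independent price in $[0,1]$, the same for all losses. Its tail mixes the $c^{-1/2}$ tail of [1] with the standard equal-revenue tail $1/c$:

$$\Pr[\text{price}\ge c]=\min\left\{1,\ \frac b{4\sqrt c}+\frac b{4\Lambda\sqrt c\,\max\{\sqrt c,s_0\}}\right\},\qquad0<c\le1.$$

Each summand integrates to $b/2$, so the mechanism is feasible on every input.

The first summand and Lemma 3 with $s=1$ give regret $O(\sqrt T+T\sqrt{\Gamma/B})$. This suffices when $\Gamma B\ge1$.

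Otherwise, take $s=\max\{s_0,(\Gamma B/\Lambda)^{1/3}\}\le1$, which is used only in the analysis. Then $\Gamma\le\Lambda s^3/B$. For $c_t\le s^2$, the second summand gives $1/Q_t\le1+4\Lambda s\sqrt{c_t}/b$. By Lemma 3,

$$\mathrm{Reg}=O\Big(\sqrt T+T\sqrt{\Lambda s\Gamma/B}+T\Gamma/s\Big)=O\big(\sqrt T+T\Lambda s^2/B\big).$$

Since $\Lambda s_0\le1$, we have $T\Lambda s_0^2/B\le\sqrt T$. The regret is therefore $O(\sqrt T+T(\Lambda\Gamma^2/B)^{1/3})$. Together with $\mathrm{Reg}\le2T$, this gives $\mathrm{Reg}=O(\Lambda^{1/3}\rho(\Gamma,1))$.

#### 2) Lower bound

If $\Lambda<6$, Theorem 2 with all costs zero gives $C\ge1/1920$. Assume now that $\Lambda\ge6$, and let $\phi$ be a linear functional of norm $1$.

*A reference input.* Draw the agents independently. An agent is $(0,\phi)$ or $(0,-\phi)$ with probability $1/4$ each. With probability $1/2$ she is a *decoy*, with cost $1$ and zero loss. In the run on this input, let

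$$p_t=\max\big\{\pi_t(\phi),\ \pi_t(-\phi),\ \mathbf 1\{\pi_t(0)\ge1\}\big\},\qquad u(\tau)=\mathbb E\,|\{t:p_t\ge\tau\}|.$$

The conditional expected payment in round $t$ is at least $p_t/4$. Feasibility therefore gives $\int_0^\infty u(\tau)\,d\tau\le4B$.

The interval $[s_0,1/\Lambda]$ has logarithmic length $L=\Lambda-1-\ln\Lambda\in[\Lambda/2,\Lambda]$. It must contain some $\tau$ with $u(\tau)\le4B/(\tau L)$. Put $r=\tau L/(16B)$. Then

$$r\le\frac1{16},\qquad r\,u(\tau)\le\frac14,\qquad rT\ge\frac{L\sqrt T}{16}.$$

*A modified input.* Draw a uniform sign $\theta$. Independently replace each decoy, with probability $2r$, by the agent $(\tau,-\theta\phi)$. Each round is then replaced with probability $r$. Run the mechanism on both inputs with the same coins.

If the runs agree before a replaced round with $p_t<\tau$, both see a rejection in that round. They therefore agree until the first replaced round with $p_t\ge\tau$. Replacement in round $t$ is independent of $p_t$, so the runs ever differ with probability at most $r\,u(\tau)\le1/4$.

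The reference run is independent of $\theta$. In the modified run it follows that $\mathbb E[\theta\phi(h_t)]\le1/2$ for every $t$. The free agents contribute zero in expectation, so the expected regret against $h_\theta$ is

$$r\sum_t\big(1-\mathbb E[\theta\phi(h_t)]\big)\ge\frac{rT}2.$$

*Comparison with the benchmark.* Only replaced agents contribute to $\Gamma$, so its mean over the modified input is $r\sqrt\tau$. By Jensen's inequality and $\tau/B=16r/L$,

$$\mathbb E\rho(\Gamma,1)\le\sqrt T+T\Big(\frac{r^2\tau}B\Big)^{1/3}\le rT\Big(\frac{16}L+\Big(\frac{16}L\Big)^{1/3}\Big)=O\big(rT\Lambda^{-1/3}\big).$$

If $\mathrm{Reg}\le C\rho(\Gamma,1)$ on every input, averaging over the modified input gives $C=\Omega(\Lambda^{1/3})$. ∎
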